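# POCUS: Balanced Bags of Exactly Uniform Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SILVAN algorithm for betweenness centrality represents the shortest paths between two nodes by a bag of independent uniform samples. In a bag of $k$ such paths, the number passing through a node can miss its expectation by order $\sqrt k$. We ask whether this error is unavoidable when every path in the bag must be exactly uniform, and we show that it is not. We present POCUS, a progressive, polynomial-time algorithm that couples $k$ exactly uniform shortest paths in any graph with $n$ nodes. With probability at least $1-\delta$, its error is $O(\log n\,\log^{3/2}(nk/\delta))$ for all nodes and all prefixes of the bag at once. An offline variant has polylogarithmic error with probability one. Both results hold for arbitrary Markov chains on directed acyclic graphs, with no assumption on mixing, degrees or geometry. We also show that some prefix must incur logarithmic error, and that error $\Omega(\sqrt k)$ returns for sets of two nodes and for non-Markov path distributions.

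**Keywords:** Betweenness Centrality, Random Sampling, Discrepancy, Markov Chains

## 1 Introduction

The betweenness centrality of a node is the probability that it lies inside a uniformly random shortest path between two random nodes. On large graphs it is approximated by sampling [6, 9, 25, 26, 27]. The algorithm SILVAN of Pellegrina and Vandin [25] uses a *bag* of paths as its sample. It draws a pair $(s,t)$ and then $\lceil\alpha\sigma_{st}\rceil$ independent uniform shortest paths between them, where $\sigma_{st}$ is the number of such paths and $\alpha\ge1$ is a constant. This size, which can be exponential in the number of nodes, is chosen to make the bag representative of all the paths.

How representative can a bag of $k$ paths be? Two properties are desirable.

1. *Exactness:* each path in the bag is uniformly distributed. The bag then gives an unbiased estimate of every path statistic, including those chosen after sampling. An example is the centrality of a set of nodes [21, 24].
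2. *Balance:* the number of paths through each node is close to its expectation.

Each property alone is easy to obtain. Independent paths are exact, but have error of order $\sqrt k$. Rounding the expected flow to an integral flow gives error below $1$, but distorts the distribution of the paths. To our knowledge, the known methods that preserve exactness have worst-case error bounds that are polynomial in $k$ or in the size of the graph. We show that the two properties are compatible up to logarithmic factors.

**Our contributions.**

- We introduce POCUS (*PrOgressive Coupling of Uniform Shortest paths*, Section 4). It outputs exactly uniform paths one at a time, with polylogarithmic error on every node and every prefix. Hence $\tilde O(1/\varepsilon)$ uniform paths represent all shortest $s$–$t$ paths within $\varepsilon$ at every node, while independent paths need $\Omega(1/\varepsilon^2)$.
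- We remove the failure probability without losing exactness (Section 4.4). Our results hold for every Markov chain on a directed acyclic graph, with arbitrary starting nodes and bounded weights. They yield a partition theorem for shortest paths, a low-discrepancy simulation of any finite Markov chain, and a rounding theorem for unsplittable flows.
- We prove lower bounds (Section 5). They show that the guarantee is optimal up to the exponent of the logarithm, and that it extends neither to sets of nodes nor to non-Markov distributions. We do not determine the optimal exponent.

## 2 Related work

Riondato and Kornaropoulos [26] and KADABRA [6] sample one path for each pair. ABRA [27] computes the exact fraction of paths through each node, and Bavarian [9] compares these estimators. The paths within a SILVAN bag [25] are independent. If only the node fractions are needed, dynamic programming [7] is faster than our algorithm. Our subject is what a sample of actual paths can achieve.

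Generic unbiased rounding treats paths as arbitrary vectors with at most $D$ nonzero entries, where $D$ is the vertex diameter. It leads to errors of order $D$ [4] or $\sqrt{D\log n}$ [2]. No method of this generality can give polylogarithmic error (Proposition 5.2). Bodwin et al. [5] study a different discrepancy problem, in which the nodes of a system of unique shortest paths are coloured.

Several methods split a population of walkers evenly at each step of a Markov chain. The rotor-router model has constant error on $\mathbb Z^d$ [8], but its general bounds involve sums over all arcs [14]. Array-RQMC [19] and sequential quasi-Monte Carlo [13] exploit an ordering or a geometry of the state space. Independent local splitting can have error $\Omega(\sqrt k)$ already on a ladder (Proposition 5.1).

The closest techniques come from online vector balancing [1, 18, 20]. From Liu, Sah and Sawhney [20] we take the idea of choosing signs so that a Gaussian distribution stays invariant. In these works the vectors are fixed in advance, and a sign may be biased given the earlier ones. Along a path, instead, each vector depends on the earlier signs, and exactness requires each sign to be unbiased given them. We handle this by giving each path a covariance budget. This is a discrete form of the known device of completing a martingale of bounded quadratic variation to a Gaussian (see, e.g., [12]).

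Our covariance bound uses the standard dyadic factorization of intervals (see, e.g., [22]). Lemma 4.3 is a form of the noncommutative John–Nirenberg inequality [15, 17]. We prove it directly, with stopping projections in the manner of Cuculescu [10].

## 3 Preliminaries

### 3.1 Shortest Paths and Chains

A *chain* consists of a directed acyclic graph $(U,A)$ with $n=|U|\ge2$ and, for each non-sink node $u$, a distribution $P(u,\cdot)$ on its out-neighbours. Let $\mu_u$ be the law of the path that starts at $u$ and follows $P$ until it reaches a sink. Let $\mathbf 1_\pi\in\{0,1\}^U$ be the indicator vector of the nodes of a path $\pi$, and let
$$h_u=\mathbb E_{\pi\sim\mu_u}[\mathbf 1_\pi].$$
With $e_u$ denoting a standard basis vector, $h_u=e_u+\sum_vP(u,v)h_v$.

Uniform shortest paths are a special case. Let $G$ be a directed or undirected graph with positive edge lengths. Let $\Pi_{st}$ be the set of its $\sigma_{st}$ shortest paths from $s$ to $t$, of which $\sigma_{st}(v)$ pass through $v$. Fix $t$, put $\sigma_{tt}=1$, and set $P(u,v)=\sigma_{vt}/\sigma_{ut}$ whenever $(u,v)$ is the first edge of a shortest path from $u$ to $t$. The probabilities telescope, so $\mu_s$ is uniform on $\Pi_{st}$, and $h_s(v)=\sigma_{st}(v)/\sigma_{st}$ for $v\ne s,t$. The same chain serves every source $s$ that reaches $t$.

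### 3.2 Exact and Balanced Bags

A *request* is a pair $(u,a)$ of a starting node $u$ and a weight $a\in[0,1]$. Given requests $(u_1,a_1),\dots,(u_k,a_k)$, a *bag* is a sequence of paths $\tau=(\pi_1,\dots,\pi_k)$ in which $\pi_j$ starts at $u_j$.

**Definition 3.1.** A random bag is *exact* if $\pi_j$ has law $\mu_{u_j}$ for every $j$. The *error* of a bag is
$$\mathrm{err}(\tau)=\max_{j\le k}\Big\|\sum_{l=1}^j a_l\,(\mathbf 1_{\pi_l}-h_{u_l})\Big\|_\infty .$$

In SILVAN all requests are $(s,1)$. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|$ for the Euclidean and operator norms. We set $L=\lceil\log_2n\rceil$. Running times assume exact real arithmetic and access to uniform and Gaussian variables.

## 4 POCUS: Progressive Coupling of Uniform Shortest Paths

The plan is to write the centred indicator of a random path as the difference of two identically distributed Gaussian vectors with small coordinates. Applying this repeatedly gives Gaussian vectors $S_0,S_1,\dots$ with
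$$a_j(\mathbf 1_{\pi_j}-h_{u_j})=S_j-S_{j-1},$$
so the errors telescope.

Section 4.1 constructs the covariance of these vectors. Section 4.2 expresses a path through random signs, and Section 4.3 gives the algorithm. Section 4.4 removes the failure probability. The proofs are in the Appendix.

### 4.1 One Covariance for All Starting Nodes

The first result bounds the second moments of all the laws $\mu_u$ by one matrix with a small diagonal.

**Lemma 4.1.** *For every chain there is a positive definite matrix $\Gamma$ such that*
$$\Gamma(w,w)\le2(L+1)^2\quad\text{and}\quad \mathbb E_{\pi\sim\mu_u}[\mathbf 1_\pi\mathbf 1_\pi^\top]\preceq\Gamma\qquad\text{for all }u,w\in U.$$
*Such a matrix can be computed in expected polynomial time.*

The idea is to let every node choose its successor in advance. The chain then becomes a random forest, where the paths through a node start in an interval of the depth-first order.

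### 4.2 Generating a Path from Signs

The procedure $\mathtt{walk}(u)$ builds a path from signs $\xi_1,\xi_2,\dots\in\{-1,0,1\}$. It keeps a partial path, initially empty, and a distribution $\beta$ for the next node, initially concentrated on $u$. It repeats the following rules.

1. If $\beta$ is concentrated on one node $v$, append $v$ to the path. Stop if $v$ is a sink, and otherwise set $\beta\leftarrow P(v,\cdot)$.
2. Otherwise, let $v,v'$ be the first two nodes of the support of $\beta$ in a fixed order, and let $\kappa=\min\{\beta(v),\beta(v')\}$. Announce the *direction* $d=\kappa(h_v-h_{v'})$. Read the next sign $\xi$ and set $\beta\leftarrow\beta+\xi\kappa(e_v-e_{v'})$.

Let $d_i$ be the $i$-th direction, with $d_i=0$ after the procedure has stopped. It is a function of $\xi_1,\dots,\xi_{i-1}$.

**Lemma 4.2.** *Suppose the signs are i.i.d. with $\Pr(\xi_i=1)=\Pr(\xi_i=-1)=q>0$. Then $\mathtt{walk}(u)$ reads at most $|A|/q$ signs in expectation. Its output $\pi$ has law $\mu_u$ and satisfies $\mathbf 1_\pi-h_u=\sum_i\xi_id_i$. Moreover, for all $i\ge0$,*
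$$2q\;\mathbb E\Big[\sum_{l>i}d_ld_l^\top\,\Big|\,\xi_1,\dots,\xi_i\Big]\preceq\Gamma. \tag{1}$$

We need a version of (1) that holds with high probability, in all directions at once.

**Lemma 4.3.** *Let $(\mathcal F_i)_{i\ge0}$ be a filtration. Let $y_i\in\mathbb R^n$ be $\mathcal F_{i-1}$-measurable, with almost surely only finitely many $y_i$ nonzero. Suppose $\mathbb E[\sum_{l>i}y_ly_l^\top\mid\mathcal F_i]\preceq I$ for all $i\ge0$. Then, for every integer $\ell\ge1$,*
$$\Pr\Big(\Big\|\sum_iy_iy_i^\top\Big\|>3\ell^2\Big)\le n2^{-\ell}.$$

### 4.3 The POCUS Algorithm

Algorithm 1 keeps a Gaussian vector $S$ and uses it to supply the signs. When the walk announces a direction, the algorithm splits off from $S$ a one-dimensional Gaussian component in that direction. It applies one Metropolis step to the component and returns the displacement as the sign.

The component is independent of all those used earlier for the same path, so the signs of one path are independent. The Metropolis step preserves the law of the component, so $S$ stays Gaussian for the next path. In the algorithm, $R$ is the part of $S$ not yet used by the current path, $K$ is its covariance, and $\varphi$ is the standard normal density.

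> **Algorithm 1: POCUS**
>
> **Input:** a chain; $k\ge1$; $\delta\in(0,1)$; requests $(u_j,a_j)$, one at a time.
>
> **Output:** paths $\pi_1,\dots,\pi_k$, one at a time.
>
> 1. Set $\ell\leftarrow\lceil\log_2(2nk/\delta)\rceil$ and $K_0\leftarrow5\ell^2\Gamma$. Draw $S\sim N(0,K_0)$.
> 2. For $j=1,\dots,k$, set $R\leftarrow S$ and $K\leftarrow K_0$. Run $\mathtt{walk}(u_j)$ and output its path $\pi_j$, answering each direction $d$ as follows.
>    - (a) Set $c\leftarrow a_jd$. If $K-cc^\top$ is not positive definite, declare an *overflow*. From then on, including this step, use $c=0$ for the current path.
>    - (b) Draw $z\sim N(0,1)$ and set $\eta\leftarrow c^\top K^{-1}R+z\sqrt{1-c^\top K^{-1}c}$.
>    - (c) Draw $\zeta$ uniformly from $\{-1,1\}$. With probability $\min\{1,\varphi(\eta+\zeta)/\varphi(\eta)\}$ set $\xi\leftarrow\zeta$, and otherwise set $\xi\leftarrow0$.
>    - (d) Set $R\leftarrow R-\eta c$, $K\leftarrow K-cc^\top$ and $S\leftarrow S+\xi c$. Return the sign $\xi$.

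Let $S_j$ be the value of $S$ after $j$ paths, and let $q=\Pr(N(0,1)\ge1/2)>0.3$.

**Proposition 4.4.** *Fix the requests. Every $S_j$ has law $N(0,K_0)$. The signs supplied to any one path are i.i.d. with $\Pr(\xi=1)=\Pr(\xi=-1)=q$. If path $j$ has no overflow, then $S_j-S_{j-1}=a_j(\mathbf 1_{\pi_j}-h_{u_j})$.*

Our main result follows.

**Theorem 4.5.** *For every chain and every fixed sequence of $k$ requests, the bag $\tau$ produced by POCUS is exact. With probability at least $1-\delta$,*
$$\mathrm{err}(\tau)\le9\,(L+1)\,\big\lceil\log_2(2nk/\delta)\big\rceil^{3/2}.$$
*After expected polynomial preprocessing, each path takes expected time $O(n^2(|A|+1))$.*

### 4.4 Bags That Are Always Balanced

Discarding the runs with large error would bias the paths. Instead, we insert the paths of those runs into good runs, at most one into each. Define
$$\Delta(n,k)=9\,(L+1)\,\big\lceil\log_2(4nk^2)\big\rceil^{3/2}+1 .$$

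**Theorem 4.6.** *For every chain and every $k$ requests there is an exact random bag $\tau$ with $\mathrm{err}(\tau)\le\Delta(n,k)$ with probability one. It can be sampled with $O(k)$ runs of POCUS in expectation.*

For shortest paths this gives the following statement. Its second part is an approximate analogue of Baranyai's partition theorem for complete hypergraphs [3].

**Corollary 4.7.** *Let $G$ have $n$ nodes, let $t\ne s$ be reachable from $s$, and let $k\ge1$.*

1. *There is a random bag of $k$ paths, each uniform on $\Pi_{st}$, in which the fraction passing through $v$ is always within $\Delta(n,k)/k$ of $\sigma_{st}(v)/\sigma_{st}$, for all $v\ne s,t$.*
2. *For some integer $r\ge1$, the multiset with $r$ copies of each path in $\Pi_{st}$ can be partitioned into bags of size $k$, each of error at most $\Delta(n,k)$.*

If such bags are drawn independently for independent pairs $(s,t)$, they are still i.i.d. samples giving unbiased estimates. They can therefore replace the bags of SILVAN.

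Other choices of chain give two further consequences.

**Corollary 4.8.**

1. *Consider a Markov chain on $N$ states, possibly time-inhomogeneous, at times $0,\dots,T$. There is a coupling of $k$ trajectories, each with the law of the chain, in which the number of trajectories in every state at every time is always within $\Delta(N(T+1)+1,k)$ of its expectation.*
2. *Let $x$ be an acyclic flow on $M\ge2$ arcs that sends $k$ demands, each of size at most $1$, to a common sink. One can randomly route each demand on a single path so that the load of every arc $e$ has mean $x_e$ and is always within $O(\log M\log^{3/2}(Mk))$ of $x_e$.*

For comparison with the second part, Dinitz, Garg and Goemans [11] bound the excess load by $1$, without lower bounds on the loads and without preserving means. Morell and Skutella [23] study the two-sided problem.

## 5 Lower Bounds

In this section all graphs are undirected and unweighted, and all requests are $(s,1)$.

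The first result shows that a logarithm is necessary and that a natural local method fails. In *local splitting*, the paths present at a node with two successors are divided between them by rounding the expected numbers up or down, without bias and with fresh randomness.

**Proposition 5.1.** *Let $s,t$ be opposite corners of the $2\times r$ grid.*

1. *Every bag of $k\ge r$ shortest paths has error at least $c_0\log r-1$, where $c_0>0$ is an absolute constant.*
2. *If $r=2k$, then under local splitting the number of paths through some node has variance greater than $k/8$.*

A *chain of $r$ diamonds* consists of $r$ four-cycles glued in series at opposite nodes, with $s$ and $t$ at the two ends.

**Proposition 5.2.** *Consider a chain of $r=2k$ diamonds.*

1. *For every bag of $k$ shortest paths there is a set of two nodes such that the number of paths meeting it differs by at least $\sqrt{k/32}$ from its expectation under uniform sampling.*
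2. *If $k$ is a power of two, there is a distribution $\nu$ on $\Pi_{st}$ such that every bag of $k$ paths from its support misses the $\nu$-expected count of some node by at least $\sqrt{k/8}$.*

Finally, exactness is incompatible with the perfect balance of flow rounding, even when prefixes are ignored.

**Proposition 5.3.** *There is a graph in which every exact bag of two shortest $s$–$t$ paths misses the expected count of some node by at least $1$ with positive probability.*

## 6 Conclusions

Exactly uniform shortest paths can be coupled so that all node counts have polylogarithmic error, and the same holds for the trajectories of any finite Markov chain.

Several questions remain. For $k$ polynomially related to $n$, the optimal worst-case error lies between $\Omega(\log n)$ and $O(\log^{5/2}n)$. If only the whole bag must be balanced, we do not know whether constant error is possible. For statistics other than node counts we prove unbiasedness but no variance bound. Finally, our results are asymptotic: the constants are large, and we have not implemented the algorithm. A sampler with near-linear time per path would be valuable in practice.

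## A Appendix

### A.1 Proofs of Section 4.1

**Proof of Lemma 4.1.** Let every non-sink node $u$ independently choose a parent according to $P(u,\cdot)$. This gives a forest $F$ rooted at the sinks. A path never revisits a node, so the path $\pi_F(u)$ from $u$ to its root has law $\mu_u$.

Number the nodes $0,\dots,n-1$ in depth-first preorder of $F$. The subtree $T_w=\{u:w\in\pi_F(u)\}$ is then an interval. Partition it into its maximal dyadic subintervals of $\{0,\dots,2^L-1\}$, of which there are at most $2L$. For each dyadic interval $J$, let $b_J\in\{0,1\}^U$ indicate the nodes $w$ whose partition uses $J$. Then
$$\mathbf 1_{\pi_F(u)}=\sum_{J\ni u}b_J .$$
This sum has $L+1$ terms. By the Cauchy–Schwarz inequality,
$$\mathbf 1_{\pi_F(u)}\mathbf 1_{\pi_F(u)}^\top\preceq\Gamma_F:=(L+1)\sum_Jb_Jb_J^\top\qquad\text{for all }u.$$
All entries of $\Gamma_F$ lie in $[0,2L(L+1)]$. Hence $\Gamma=\mathbb E[\Gamma_F]+I$ has the required properties.

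To compute a suitable matrix, let $\bar\Gamma$ be the average of $O(n^2L^5)$ independent copies of $\Gamma_F$. The matrix $\bar\Gamma+I$ is always positive definite and satisfies the diagonal bound. By Hoeffding's inequality, with probability at least $1/2$ all entries of $\bar\Gamma$ are within $1/n$ of their means. In that case $\bar\Gamma+I\succeq\mathbb E[\Gamma_F]$.

The $n$ required inequalities can be tested, because the $(w,w')$ entry of $\mathbb E_{\mu_u}[\mathbf 1_\pi\mathbf 1_\pi^\top]$ equals $h_u(w)h_w(w')$ when $w$ is not after $w'$ in a topological order. We repeat until the test succeeds. ∎

### A.2 Proofs of Section 4.2

**Proof of Lemma 4.2.** Rule 2 keeps $\beta$ a distribution and never enlarges its support. One of the two nonzero signs shrinks the support. So at most $\deg^+(v)/q$ signs are read in expectation to choose the successor of $v$, and at most $|A|/q$ in total.

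Between two applications of rule 1, $\beta$ is a bounded martingale that ends at a point mass. From any state, the next node therefore has law $\beta$. By induction, the remainder $\pi'$ of the path has conditional law $\sum_v\beta(v)\mu_v$. In particular $\pi\sim\mu_u$.

Let $M$ be the indicator of the partial path plus $\sum_v\beta(v)h_v$. It starts at $h_u$ and ends at $\mathbf 1_\pi$, where we take $\beta=0$ after stopping. Rule 1 leaves it unchanged, and rule 2 adds $\xi d$ to it. This proves the identity.

After $i$ signs, the same reasoning gives
$$\sum_{l>i}\xi_ld_l=\mathbf 1_{\pi'}-\mathbb E_i[\mathbf 1_{\pi'}],$$
where $\mathbb E_i$ denotes expectation given $\xi_1,\dots,\xi_i$. The martingale $M$ is bounded, its increments are orthogonal, and $\mathbb E[\xi_l^2]=2q$. Therefore
$$2q\,\mathbb E_i\Big[\sum_{l>i}d_ld_l^\top\Big]=\mathrm{Cov}_i(\mathbf 1_{\pi'})\preceq\sum_v\beta(v)\,\mathbb E_{\pi\sim\mu_v}[\mathbf 1_\pi\mathbf 1_\pi^\top]\preceq\Gamma .\qquad∎$$

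**Proof of Lemma 4.3.** The hypothesis at time $i-1$ gives $\|y_i\|\le1$.

We maintain an orthogonal decomposition $\mathbb R^n=E_0\oplus E_1\oplus\cdots$ into *levels*. We also maintain matrices $0\preceq B_g\preceq2I$ with range in $E_g$. Initially $E_0=\mathbb R^n$ and all $B_g=0$. At time $i$ we perform two steps.

1. For every $g$, let $y_i^g$ be the projection of $y_i$ on $E_g$, and add $y_i^g(y_i^g)^\top$ to $B_g$. Now $B_g\preceq3I$.
2. For every $g$, take an orthonormal eigenbasis of $B_g$. For each eigenvector $f$ with eigenvalue $\lambda_f>2$, subtract $\lambda_fff^\top$ from $B_g$ and move the direction $f$ from $E_g$ to $E_{g+1}$.

These steps preserve the invariants.

Let $\mathcal P_g$ be the set of vectors that ever enter level $g$. For $g=0$, this is the standard basis, entering at time $0$. The space $E_{\ge g}=\bigoplus_{g'\ge g}E_{g'}$ changes only when vectors enter level $g$, and these vectors are orthogonal to it. So $\mathcal P_g$ is orthonormal, and at each time the members that have already entered span $E_{\ge g}$.

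With $B_g$ denoting the final value,
$$\sum_iy_i^g(y_i^g)^\top=B_g+\sum_{f\in\mathcal P_{g+1}}\lambda_fff^\top,\qquad2<\lambda_f\le3. \tag{2}$$
The terms on the right have mutually orthogonal ranges. Hence the matrix in (2) has norm at most $3$ and trace at least $2|\mathcal P_{g+1}|$.

Let $Z_{g,i}$ be the orthogonal projector on the span of the vectors entering level $g$ at time $i$. It is $\mathcal F_i$-measurable. Since $E_g\subseteq E_{\ge g}$,
$$2|\mathcal P_{g+1}|\le\sum_l\|y_l^g\|^2\le\sum_{i\ge0}\mathrm{tr}\Big(Z_{g,i}\sum_{l>i}y_ly_l^\top\Big).$$
Condition the $i$-th term on $\mathcal F_i$ and apply the hypothesis. This gives
$$2\,\mathbb E|\mathcal P_{g+1}|\le\sum_i\mathbb E[\mathrm{tr}\,Z_{g,i}]=\mathbb E|\mathcal P_g|.$$
Thus $\Pr(\mathcal P_\ell\ne\emptyset)\le\mathbb E|\mathcal P_\ell|\le n2^{-\ell}$.

Let $Y$ and $Y^g$ be the matrices with columns $y_i$ and $y_i^g$. If $\mathcal P_\ell=\emptyset$, then $Y=\sum_{g<\ell}Y^g$. By (2), $\|Y^g\|\le\sqrt3$, so $\|YY^\top\|\le3\ell^2$. ∎

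### A.3 Proofs of Section 4.3

**Proof of Proposition 4.4.** First consider step (c) with $\eta\sim N(0,1)$. The probability density of moving from $x$ to $x+1$ is $\frac12\min\{\varphi(x),\varphi(x+1)\}$, and so is that of moving from $x+1$ to $x$. Hence $\eta+\xi\sim N(0,1)$, and
$$\Pr(\xi=1)=\Pr(\xi=-1)=\tfrac12\int\min\{\varphi(x),\varphi(x+1)\}\,dx=q .$$

We use induction on $j$. Suppose $S_{j-1}\sim N(0,K_0)$, and index the variables of path $j$ by the step $i$, with $R_0=S_{j-1}$. After the walk stops, continue formally with $c_i=0$. Let $\mathcal G_i$ be the $\sigma$-field generated by $(\eta_l,\xi_l)_{l\le i}$. It involves only the current path. Both $c_i$ and $K_i=K_{i-1}-c_ic_i^\top$ are $\mathcal G_{i-1}$-measurable, and $K_i$ is positive definite. In particular $c_i^\top K_{i-1}^{-1}c_i<1$.

We claim that $R_i\sim N(0,K_i)$ given $\mathcal G_i$. This holds for $i=0$. Assume it for $i-1$ and condition on $\mathcal G_{i-1}$. Then $(R_{i-1},\eta_i)$ is centred Gaussian, with $\mathrm{Var}(\eta_i)=1$ and $\mathrm{Cov}(R_{i-1},\eta_i)=c_i$. So $R_i=R_{i-1}-\eta_ic_i$ has law $N(0,K_i)$ and is independent of $\eta_i$. Step (c) uses only $\eta_i$ and fresh randomness, so $R_i$ is independent of $(\eta_i,\xi_i)$. This proves the claim.

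The same computation shows that the conditional law of $(\eta_i,\xi_i)$ does not depend on $\mathcal G_{i-1}$. So the signs are i.i.d. with the stated law.

The value of $S$ after step $i$ is
$$W_i=S_{j-1}+\sum_{l\le i}\xi_lc_l=R_i+\sum_{l\le i}(\eta_l+\xi_l)c_l .$$
Given $\mathcal G_{i-1}$, the vector $R_i+(\eta_i+\xi_i)c_i$ has law $N(0,K_i+c_ic_i^\top)=N(0,K_{i-1})$. This is also the conditional law of $R_{i-1}$. Hence $W_i$ and $W_{i-1}$ have the same law, and $W_i\sim N(0,K_0)$ for all $i$.

By Lemma 4.2 the walk stops almost surely, so $W_i=S_j$ for all large $i$. Thus $S_j\sim N(0,K_0)$. If there is no overflow, then $c_i=a_jd_i$ for all $i$, and the last statement follows from the identity in Lemma 4.2. ∎

**Proof of Theorem 4.5.** Exactness follows from Proposition 4.4 and Lemma 4.2. Neither of them assumes that overflows are absent for this purpose.

Fix one path. By (1), Lemma 4.3 applies to $y_i=\sqrt{2q}\,\Gamma^{-1/2}d_i$. So with probability at least $1-n2^{-\ell}$,
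$$\sum_ia_j^2d_id_i^\top\preceq\frac{3\ell^2}{2q}\,\Gamma\prec5\ell^2\Gamma=K_0 .$$
In that case the path has no overflow. The probability that some path overflows is therefore at most $kn2^{-\ell}\le\delta/2$.

Each coordinate of each $S_j$ is centred Gaussian with variance at most $10\ell^2(L+1)^2$. We use the bound $\Pr(|N(0,1)|>x)\le e^{-x^2/2}$. Since $\ell\ge3$, we have $e^\ell\ge2^{\ell+1}$, and so
$$\Pr\Big(\max_{0\le j\le k}\|S_j\|_\infty>\sqrt{20}\,(L+1)\ell^{3/2}\Big)\le(k+1)\,n\,e^{-\ell}\le kn2^{-\ell}\le\delta/2 .$$
Outside these two events,
$$\mathrm{err}(\tau)=\max_j\|S_j-S_0\|_\infty\le2\sqrt{20}\,(L+1)\ell^{3/2}\le9(L+1)\ell^{3/2}.$$

For the running time, precompute the vectors $h_u$ and the matrix $K_0^{-1}$. Each sign then costs $O(n^2)$ operations, using rank-one updates of $K^{-1}$. Lemma 4.2 bounds the expected number of signs. ∎

### A.4 Proofs of Section 4.4

**Proof of Theorem 4.6.** The case $k=1$ is trivial. Otherwise fix $\Gamma$ and use POCUS with $\delta=1/(2k)$. Call a run *bad* if its error exceeds $\Delta(n,k)-1$, and *good* otherwise. The probability $p$ of a bad run is at most $1/(2k)$. If $p=0$, one run suffices, so assume $p>0$.

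Let $\mu_j^+$ and $\mu_j^-$ be the laws of the $j$-th path in a good run and in a bad run. By exactness,
$$\mu_{u_j}=(1-p)\mu_j^++p\mu_j^- .$$

Draw a good run. Then, independently with probability $kp$, choose a uniform index $J\le k$ and replace the $J$-th path by the $J$-th path of an independent bad run. Each position is replaced with probability $p$, so the resulting bag is exact. One replacement changes each coordinate of each prefix sum by at most $1$, so the error is at most $\Delta(n,k)$.

It remains to sample this bag without knowing $p$. Huber [16] shows the following. Given $C>1$, $\gamma>0$ and a coin of unknown bias $p$ with $Cp\le1-\gamma$, one can simulate a coin of bias exactly $Cp$ with $O(C/\gamma)$ flips in expectation. We apply this with $C=k$ and $\gamma=1/2$, where a flip tests whether a fresh run is bad.

Finding a good run takes at most $2$ runs in expectation. Finding a bad run takes $1/p$ runs in expectation, but is needed only with probability $kp$. The total is $O(k)$. ∎

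**Proof of Corollary 4.7.** Part 1 is Theorem 4.6 for the chain of Section 3.1.

For part 2, consider the probability distributions on bags of error at most $\Delta(n,k)$ under which every path has expected multiplicity $k/\sigma_{st}$. They form a rational polytope, which is nonempty by Theorem 4.6. Take a rational point of it and clear denominators. ∎

**Proof of Corollary 4.8.** For part 1, apply Theorem 4.6 to the chain on pairs (time, state). Add one starting node whose transition law is the initial distribution.

For part 2, discard zero demands, arcs with zero flow and isolated nodes. Subdivide each arc by a new node. Let the chain leave each original node along an arc with probability proportional to its flow. Make one request $(u_j,a_j)$ for each demand of size $a_j$ at $u_j$. Flow conservation and induction along a topological order give $\sum_ja_jh_{u_j}(e)=x_e$ for each arc $e$. Theorem 4.6 applies with $n=O(M)$. ∎

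### A.5 Proofs of Section 5

**Proof of Proposition 5.1.** Let $s=(1,1)$ and $t=(2,r)$. A shortest path is determined by the rung $x\in\{1,\dots,r\}$ that it uses. It visits $(2,i)$ exactly when $x\le i$, which has probability $i/r$.

*Part 1.* Schmidt's theorem [28] states that, for an absolute constant $c_0>0$ and any $z_1,\dots,z_r\in[0,1)$, there are $j\le r$ and $y\in[0,1]$ with
$$\big|\#\{l\le j:z_l<y\}-jy\big|\ge c_0\log r .$$
Apply it to $z_l=(x_l-1)/r$, where $x_l$ is the rung of the $l$-th path. Let $i=\lceil yr\rceil$. Replacing $y$ by $i/r$ leaves the count unchanged and changes $jy$ by less than $1$. The count is the number of visits to $(2,i)$ by the first $j$ paths.

*Part 2.* Suppose $N\le r-i+1$ paths are present at $(1,i)$. Local splitting sends one of them down the rung with probability $N/(r-i+1)$, and none otherwise. This preserves the inequality at the next node.

It is also the rule for selecting a uniformly random $k$-subset of the $r$ rungs. The count at $(2,k)$ is therefore hypergeometric, with variance
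$$\frac k4\cdot\frac{k}{2k-1}>\frac k8 .\qquad∎$$

**Proof of Proposition 5.2.** Identify shortest paths with vectors in $\{-1,1\}^r$.

*Part 1.* We follow the argument of Welch [29]. Let $X$ be the $k\times r$ matrix of the bag, and let $Q=X^\top X$. This matrix has trace $rk$ and rank at most $k$, so $\sum_{i,i'}Q_{ii'}^2\ge r^2k$. The diagonal contributes $rk^2=r^2k/2$. Hence $|Q_{ii'}|\ge\sqrt{k/2}$ for some $i\ne i'$.

Let $N_{bb'}$ count the paths with signs $b,b'$ at positions $i,i'$. Since
$$Q_{ii'}=\sum_{b,b'}bb'\,(N_{bb'}-k/4),$$
some $N_{bb'}$ differs from $k/4$ by at least $\sqrt{k/32}$. The paths it counts are exactly those avoiding the two nodes that correspond to $-b$ and $-b'$. These two nodes form the required set.

*Part 2.* Let $\nu$ be uniform on the rows of an $r\times r$ Hadamard matrix $H$. Let $m\in\mathbb Z^r$ list the multiplicities of the rows in the bag. The entries of $m-\frac12\mathbf 1$ sum to zero and have absolute value at least $\frac12$.

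The errors at the $r$ nodes corresponding to the sign $+1$ form the vector $\frac12H^\top(m-\frac12\mathbf 1)$. Its squared norm is $\frac r4\|m-\frac12\mathbf 1\|^2\ge r^2/16$. So one of its coordinates has absolute value at least $\sqrt r/4=\sqrt{k/8}$. ∎

**Proof of Proposition 5.3.** Join $s$ to $x$ and $x'$, join $t$ to $y$ and $y'$, and join a node $w$ to $x,x',y,y'$. Add two disjoint paths of length two from $x$ to $y'$, and two from $x'$ to $y$, through new nodes.

There are eight shortest $s$–$t$ paths, and each of $x,w,y$ lies on four of them. An exact bag contains the path $s,x,w,y,t$ with positive probability. To miss no expected count by $1$, its other path would have to avoid $x$, $w$ and $y$. No shortest path does so. ∎
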